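\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\CF}{\widehat\Theta^{(\mathrm{CF})}}
\newcommand{\tE}{\widetilde{\mathrm E}}
\def\f{Fr\'echet }

\begin{document}

\title{Minimax Limits for Combining Fold-wise Geodesic Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

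\begin{abstract}
Treatment effects for outcomes in a metric space can be estimated by splitting $n$ observations into $K$ folds, computing a \f mean in each fold and combining the results. The cross-fitting estimator of Kurisu, Zhou, Otsu and M\"uller has this form, and its theory requires $K$ to be bounded. We study how far $K$ can grow when the nuisance functions are held fixed and the fold estimates may be combined by any rule. We construct a compact nine-dimensional Hadamard space in which, for every $m$, two distributions have \f means at least $cm^{-1/2}$ apart, while the laws of their sample \f means of size $m$ are exponentially close in total variation. For equal folds of size at least $C\log(2K)$, no rule then improves on the worst-case rate of a single fold. For compositional data with at least three parts, the spherical metric and $K\le n^{1-\epsilon}$ equal folds, the minimax rate is $n^{-1/2}+K/n$, and the cross-fitting estimator attains it. The same rate holds on finite trees with a branch point, for equal folds of size at least $C\log^3(2K)$. There it is attained by the median of the fold estimates, but not by their \f mean.
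\end{abstract}

\maketitle

\section{Introduction}

Sample splitting is a standard part of doubly robust estimation. One can pool the estimating equations of all folds, or solve them fold by fold and average the solutions \citep{cher}. The second option remains available when the folds are separate studies that report only their estimates. For the average treatment effect of a scalar outcome, the two options give the same answer.

For outcomes in a geodesic metric space, \citet{kzom} define the geodesic average treatment effect (GATE) as the geodesic joining the \f means of the two potential outcomes. Their cross-fitting estimator takes the second option: each endpoint is estimated by a \f mean of $K$ fold-wise \f means. Their Theorem~4.2(ii) gives it the rate of the full-sample estimator, provided that every fold holds a fixed fraction of the $n$ observations. Thus $K$ must be bounded. This restriction could come from the proof, from the combining rule, or from a loss of information when a fold is replaced by its \f mean.

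In Euclidean parameter spaces, averages of smooth M-estimators retain the root-$n$ rate for $K=O(\sqrt n)$ \citep{zdw,rn}, and the same threshold arises for cross-fitting \citep{velez}. On manifolds, \citet{pennec} computes the corresponding bias of the sample \f mean. Failures of averaging are exhibited by \citet{ssz} and \citet{bds}. These results concern particular rules. They leave open whether a better rule could learn the bias from the shape of the empirical distribution of the fold estimates. The lower bounds of \citet{ssg} cover all rules, but concern general convex losses and messages of limited bit length. We know of no earlier lower bound, beyond the full-sample one, for arbitrary functions of exact fold-wise \f means.

We prove such bounds and match them. For fixed nuisance functions and equal folds of size $m=n/K$, the rates are as follows. The first row is elementary and is included for comparison.
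\begin{center}\small
\begin{tabular}{llll}
\hline
Outcome space & Range & Minimax rate & Root-$n$ rate\\\hline
Compact convex subset of a Hilbert space & all $K$ & $n^{-1/2}$ & always\\
Compositions with at least three parts & $K\le n^{1-\epsilon}$ & $n^{-1/2}+K/n$ & iff $K=O(\sqrt n)$\\
Finite tree with a branch point & $m\ge C\log^3(2K)$ & $n^{-1/2}+K/n$ & iff $K=O(\sqrt n)$\\
The Hadamard space of Theorem~\ref{thm:equal} & $m\ge113\log(6K)$ & $(K/n)^{1/2}$ & iff $K=O(1)$\\\hline
\end{tabular}
\end{center}

The last row is our main result. In one fixed compact space, exponentially many independent sample \f means locate the population \f mean no more accurately, up to a constant, than one of them does. So bounded $K$ is necessary for the root-$n$ rate in general Hadamard spaces, whatever the rule. We also give a lower bound for unequal and overlapping folds. The second row concerns the spherical model for compositional data used by \citet{kzom}. It shows that their estimator is rate optimal among combining rules, and that its error of order $K/n$ cannot be corrected from the fold estimates.

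Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:had} gives the lower bounds in Hadamard spaces, Section~\ref{sec:rates} treats compositional data and trees, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendices.

\section{Fold-wise estimation for random objects}\label{sec:setup}

\subsection{Preliminaries on \f means}
Let $(\M,d)$ be a compact, uniquely geodesic space with more than one point. For a probability law $P$ on $\M$, put
\[
Q_P(\nu)=\int d^2(\nu,y)\,dP(y),\qquad \theta(P)=\argmin_{\nu\in\M}Q_P(\nu).
\]
In all spaces considered here the minimizer is unique for every $P$. We write $\E_\oplus[U]=\theta(P)$ when $U\sim P$. In a Hadamard space, that is, a complete CAT(0) space, $Q_P$ is convex along geodesics and satisfies the variance inequality \citep[Proposition~4.4]{sturm}
\begin{equation}\label{eq:vi}
Q_P(\nu)-Q_P(\theta(P))\ge d^2(\nu,\theta(P)).
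\end{equation}
The letters $c,C$ denote positive constants that may change from line to line, and $\TV$ denotes total variation distance between laws.

\begin{example}[Compositional data]\label{ex:com}
Taking square roots identifies compositions of $D+1$ parts with the nonnegative orthant $\mathcal S^D_+$ of the unit sphere in $\R^{D+1}$. We use the arc length metric.
\end{example}

\begin{example}[Trees]
A finite metric tree is a tree with finitely many edges of positive length, with the path metric on all points of its edges. It is a Hadamard space. A branch point is a vertex of degree at least three.
\end{example}

\begin{example}[Glued balls]\label{ex:glue}
Take three copies of a closed ball in $\R^D$ and identify them along a nonempty compact convex subset $\mathcal C$. Distances within a copy are Euclidean. Points with positions $a,a'$ in different copies are at distance $\min_{z\in\mathcal C}(|a-z|+|z-a'|)$. This is a Hadamard space, because gluing CAT(0) spaces along a common complete convex subset preserves the CAT(0) property \citep[Theorem~II.11.3]{bh}. We call it a glued-ball space of dimension $D$. For $\varepsilon\le1$, each ball of radius $\delta$ is covered by $3(C/\varepsilon)^D$ balls of radius $\varepsilon\delta$.
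\end{example}

\subsection{Combining fold-wise treatment effects}
The data are i.i.d.\ copies of $(Y,T,X)$, where $T\in\{0,1\}$ is the treatment, $X$ is a covariate and $Y=Y(T)$. Given a propensity score model $e$ and outcome models $\mu_0,\mu_1$, \citet{kzom} form the pseudo-outcomes
\[
U(t)=\gamma_{\mu_t(X),Y}\left(\frac{tT}{e(X)}+\frac{(1-t)(1-T)}{1-e(X)}\right),\qquad t\in\{0,1\},
\]
where $\gamma_{a,b}$ is the geodesic from $a$ to $b$, suitably extended. We take $e,\mu_0,\mu_1$ to be nonrandom. The pseudo-outcomes $U_1,\dots,U_n$ of one arm are then i.i.d.\ from some law $P$.

Let $S_1,\dots,S_K\subset\{1,\dots,n\}$ be nonrandom folds of sizes $n_k\ge1$, and let $Z_k$ be the sample \f mean of $\{U_i:i\in S_k\}$. By \emph{equal folds} we mean a partition with $n_k=m=n/K$ for all $k$. For a partition, the cross-fitting estimator is
\[
\CF=\argmin_{\nu\in\M}\sum_{k=1}^K\frac{n_k}{n}d^2(\nu,Z_k).
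\]
In a convex subset of a Hilbert space, this is the mean of the full sample.

\begin{definition}[Minimax risk of combining folds]
We set
\[
\Risk=\inf_{A}\sup_P\E\,d\big(A(Z_1,\dots,Z_K),\theta(P)\big),
\]
where $P$ ranges over all laws on $\M$ and $A$ over all measurable maps $\M^K\to\M$. The rule $A$ may depend on $\M$ and on the folds.
\end{definition}

This one-arm problem determines the difficulty of the causal problem.

\begin{proposition}\label{prp:reduce}
Consider all causal models and nonrandom nuisance functions for which the pseudo-outcomes are defined and $\E_\oplus[U(t)]=\E_\oplus[Y(t)]$, $t=0,1$. Suppose that the GATE is estimated from the nuisance functions and the $2K$ fold-wise means, and that the loss is the larger of the two endpoint errors. Then the minimax risk lies between $\Risk$ and $2\Risk$. The lower bound already holds for randomized experiments with known and correct nuisance functions.
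\end{proposition}

The following bounds are the baseline for our results.

\begin{proposition}\label{prp:base}\quad
\begin{itemize}
\item[(i)] $\Risk\ge c\operatorname{diam}(\M)\,n^{-1/2}$ for an absolute constant $c$.
\item[(ii)] If $\M$ is a Hadamard space of diameter at most one, then $\E d^2(Z_k,\theta(P))\le2/n_k$. For every partition, $\E d^2(\CF,\theta(P))\le2K/n$.
\end{itemize}
\end{proposition}

Part (i) is standard, and the bound for $Z_k$ is known; see \citet{escande} and, for optimal constants, \citet{bbs}. We include a short proof by the stability method of \citet{be}, since we reuse it on the sphere.

\section{Lower bounds in Hadamard spaces}\label{sec:had}

Proposition~\ref{prp:base}(ii) says only that combining equal folds does no harm. Our first theorem shows that no rule can guarantee more.

\begin{theorem}\label{thm:equal}
There exist a glued-ball space $\M$ of dimension nine and diameter at most one, and a constant $c>0$, with the following properties.
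\begin{itemize}
\item[(i)] For every $m\ge1$ there are laws $P_0,P_1$ with $d(\theta(P_0),\theta(P_1))\ge cm^{-1/2}$, such that the laws of the sample \f mean of $m$ observations from $P_0$ and from $P_1$ are within total variation distance $3e^{-m/113}$.
\item[(ii)] For equal folds of size $m\ge113\log(6K)$,
\[
\frac c4\sqrt{K/n}\le\Risk\le\sqrt{2K/n}.
\]
\end{itemize}
\end{theorem}

Both $\CF$ and the single estimate $Z_1$ attain this rate. The next result allows unequal and overlapping folds, such as those produced by repeated sample splitting.

\begin{theorem}\label{thm:any}
There is an absolute constant $c>0$ such that the following holds. For each integer $p\ge1$ there is a glued-ball space of dimension $2p+3$ and diameter at most one on which, for any $K$ folds with $113\log(6K)\le n_k\le m$,
\[
\Risk\ge c\,m^{-1/2}K^{-1/p}.
\]
\end{theorem}

Take $p=3$ and suppose also that no fold is larger than $Cn/K$. Then $\Risk\ge cn^{-1/2}K^{1/6}$, so the root-$n$ rate again requires bounded $K$ in dimension nine. If $p\ge\log K$, no rule improves on the rate of the largest fold.

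Both theorems come from one construction. We arrange that the sample \f mean reveals a pair $(x,\Psi(x))$, where $\Psi$ is a prescribed bi-Lipschitz map. Under one law, $x$ is an average of centered random vectors. Under the other, $\Psi(x)$ is such an average. The laws are hard to distinguish if $\Psi$ preserves the distribution of the average, and their \f means differ if $\Psi$ moves the origin. The following assumption lets one space carry a whole family of such maps.

\begin{assumption}\label{ass:maps}
The family $(\Psi_j,b_j)_j$ satisfies the following conditions.
\begin{itemize}
\item[(i)] $\Psi_j$ is a bijection of $\R^p$ that is the identity outside the closed unit ball. Both $\Psi_j$ and $\Psi_j^{-1}$ are $2$-Lipschitz.
\item[(ii)] $b_j\in\R^q$, $|b_j|\le3$, and $2\sup_w|\Psi_j(w)-w|\le|b_j-b_{j'}|$ whenever $j'\ne j$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{prp:build}
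Under Assumption~\ref{ass:maps}, there is a glued-ball space $\M$ of dimension $2p+q+2$ and diameter at most one with the following property. Let $W_1,W_2,\dots$ be i.i.d.\ centered vectors in the closed unit ball of $\R^p$. For each $j$ there are laws $P_0,P_1$ on $\M$ with $d(\theta(P_0),\theta(P_1))\ge|\Psi_j(0)|/5000$ such that, for any folds, the corresponding laws $\mathcal L_0,\mathcal L_1$ of $(Z_1,\dots,Z_K)$ satisfy
\begin{equation}\label{eq:tv}
\TV(\mathcal L_0,\mathcal L_1)\le\TV\big((\bar W_k)_{k\le K},(\Psi_j^{-1}(\bar W_k))_{k\le K}\big)+3\sum_{k=1}^Ke^{-n_k/113},
\end{equation}
where $\bar W_k=n_k^{-1}\sum_{i\in S_k}W_i$.
\end{proposition}

\begin{remark}[Relation to earlier assumptions]
Glued-ball spaces have the local covering bound and the quadratic growth of the \f objective on which the rates of \citet{kzom} rest. We do not claim that they satisfy Assumptions~3.2 and~4.2 of that paper. Those assumptions serve to identify the GATE and to control nuisance errors. In the models behind our lower bounds, identification is exact and there are no nuisance errors.
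\end{remark}

\section{Rates of convergence for compositional data and trees}\label{sec:rates}

On the sphere, combining folds does help, and the exact limit is $K$ of order $\sqrt n$.

\begin{theorem}\label{thm:sphere}
Let $\M=\mathcal S^D_+$ with $D\ge2$, and consider equal folds.
\begin{itemize}
\item[(i)] $\sup_P\E d(\CF,\theta(P))\le C_D(n^{-1/2}+K/n)$.
\item[(ii)] For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that $\Risk\ge c_\epsilon(n^{-1/2}+K/n)$ whenever $K\le n^{1-\epsilon}$.
\end{itemize}
\end{theorem}

Part (i) follows the usual bias analysis of averaged M-estimators \citep{zdw}. For part (ii), we show that for every $J$ one can move the population mean by order $1/m$ while moving the law of the sample \f mean by only $O(m^{-J})$ in total variation.

On trees the limit is the same, but a different rule is needed to reach it. Let $\widehat\Theta^{(\mathrm{med})}$ be a measurable minimizer of $\sum_kd(\nu,Z_k)$.

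\begin{theorem}\label{thm:tree}
Let $\M$ be a finite metric tree of diameter at most one, and consider equal folds. There is an absolute constant $C$ such that the following holds.
\begin{itemize}
\item[(i)] $\sup_P\E d(\widehat\Theta^{(\mathrm{med})},\theta(P))\le C(n^{-1/2}+K/n)$.
\item[(ii)] If $\M$ has a branch point and $m\ge C\log^3(2K)$, then $\Risk\ge c_\M(n^{-1/2}+K/n)$.
\item[(iii)] If $\M$ has a branch point, there is a law $P$ such that $\E d(\CF,\theta(P))\ge c_\M\sqrt{K/n}$ for all $K$ and all $m\ge C$.
\end{itemize}
\end{theorem}

Part (i) adapts the normal approximation argument for medians of \citet{minsker}; see also \citet{kuch}. Part (iii) uses the one-sided behavior of sample means at a branch point described by \citet{hotz}. Part (ii) rests on the fact that a fold mean lying at a branch point does not record how strongly it was pushed there.

\section{Discussion}\label{sec:disc}

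The lower bounds concern the information carried by fold-wise \f means. They do not apply to minimizing the pooled objective of all folds, which for fixed nuisance functions has the root-$n$ rate in all spaces considered here. Nor do they apply when folds report further statistics. With many folds or many studies, it is therefore safer to combine the \f objectives than their minimizers. Some lower bound on the fold size is unavoidable in our results, because folds of size one reveal the data.

Our upper bounds do not include the effect of estimating the nuisance functions. The spaces of Section~\ref{sec:had} are built for the purpose, and we do not know the least dimension in which the conclusion of Theorem~\ref{thm:equal} can hold. We also do not know the exact dependence on $K$ for unequal folds in a fixed dimension.

\appendix

\section{Proofs for Section 2}

We use Le Cam's two-point bound throughout. If $\mathcal L_i$ is the law of $(Z_1,\dots,Z_K)$ under $P_i$, then integrating the triangle inequality against $\mathcal L_0\wedge\mathcal L_1$ gives
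\begin{equation}\label{eq:lecam}
\Risk\ge\tfrac12\,d(\theta(P_0),\theta(P_1))\{1-\TV(\mathcal L_0,\mathcal L_1)\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prp:reduce}]
For the upper bound, apply a nearly optimal rule to each arm. For the lower bound, let $\mu_0$ be constant and let $\mu_1:[0,1]\to\M$ be a Borel isomorphism. Let $Y(t)=\mu_t(X)$, let $T$ be a fair coin independent of $X$, and let $e\equiv1/2$. If $T=t$, the geodesic defining $U(t)$ is constant. If $T\ne t$, it is evaluated at zero. In both cases $U(t)=Y(t)$. As the law of $X$ varies, $U(1)$ takes every law on $\M$, while the nuisance functions and the control-arm means stay fixed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:base}]
(i) Let $d(y,y')=\operatorname{diam}(\M)$. The law $(1-s)\delta_y+s\delta_{y'}$ has \f mean $\gamma_{y,y'}(s)$. For $s=1/2$ and $s=1/2+1/(4\sqrt n)$, Pinsker's inequality bounds the total variation distance between the full samples by $1/2$. Apply \eqref{eq:lecam}.

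(ii) Write $\theta=\theta(P)$. Let $Z$ minimize the empirical objective $Q_m$ of $U_1,\dots,U_m$. Let $Z'$ be the minimizer after $U_1$ is replaced by an independent copy $U_1'$. Each $d^2(\cdot,y)$ is $2$-Lipschitz, so adding \eqref{eq:vi} for the two samples gives $2d^2(Z,Z')\le4d(Z,Z')/m$. Hence $d(Z,Z')\le2/m$. By \eqref{eq:vi} for $Q_P$ and $Q_m$, and by exchangeability,
\[
2\E d^2(Z,\theta)\le\E\{Q_P(Z)-Q_m(Z)\}=\E\{d^2(Z,U_1')-d^2(Z',U_1')\}\le4/m.
\]
Finally, \eqref{eq:vi} gives $d^2(\CF,\theta)\le\sum_k(n_k/n)d^2(Z_k,\theta)$.
\end{proof}

\section{Proofs for Section 3}

Let $\Pi_{\mathcal C}$ denote Euclidean projection onto $\mathcal C$. Recall that a point $z\in\mathcal C$ equals $\Pi_{\mathcal C}a$ if and only if $\langle a-z,z'-z\rangle\le0$ for all $z'\in\mathcal C$. The first lemma turns projections of averages into \f means.

\begin{lemma}\label{lem:glue}
Glue three copies of $\{|a|\le2\}$ along a compact convex set $\mathcal C\subset\{|a|\le1/20\}$. Let $P$ give mass at most $2/5$ to each copy, and suppose that all positions in its support lie within $1/20$ of one unit vector. If $\bar a$ is the mean position under $P$, then $\theta(P)=\Pi_{\mathcal C}\bar a$.
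\end{lemma}

\begin{proof}
Put $z=\Pi_{\mathcal C}\bar a$. Let $\nu$ be a point of one copy, identified with its position, and put $s=|\nu-\Pi_{\mathcal C}\nu|$. For a position $a$ in the support, define
\[
g(a)=|z-a|^2-2\langle a-\bar a,\nu-z\rangle .
\]
The mean of $g$ under $P$ is $Q_P(z)$.

Suppose that $a$ is in the same copy as $\nu$. Since $\langle\bar a-z,\nu-z\rangle\le\langle\bar a-z,\nu-\Pi_{\mathcal C}\nu\rangle\le1.1s$,
\[
d^2(\nu,a)\ge|z-a|^2-2\langle a-z,\nu-z\rangle\ge g(a)-2.2s.
\]
If $a$ is in another copy, then $d(\nu,a)=|\nu-z'|+|z'-a|$ for some $z'\in\mathcal C$. Here $|z'-a|\ge0.9$, and
\[
\langle a-z,z'-z\rangle\le\langle a-\bar a,z'-z\rangle\le\langle a-\bar a,\nu-z\rangle+0.1|\nu-z'|.
\]
Therefore
\[
d^2(\nu,a)\ge|z'-a|^2+1.8|\nu-z'|\ge g(a)+1.6|\nu-z'|\ge g(a)+1.6s.
\]
Integration gives $Q_P(\nu)-Q_P(z)\ge(\frac35\cdot1.6-\frac25\cdot2.2)s\ge0$.
\end{proof}

The second lemma produces a convex set on which two affine families of points have the same projections. For $v=(x,y,b)\in\R^p\times\R^p\times\R^q$, put
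\[
F_0(v)=5(|x|^2+|b|^2),\qquad F_1(v)=5(|y|^2+|b|^2),
\]
and define the points $a_0(v)=(\nabla F_0(v),1,0)$ and $a_1(v)=(\nabla F_1(v),0,1)$ of $\R^{2p+q+2}$.

\begin{lemma}\label{lem:proj}
Let $\Gamma\subset\{|v|\le1/200\}$ be nonempty and satisfy
\begin{equation}\label{eq:graph}
|v-v'|^2\le\min\{F_0(v-v'),F_1(v-v')\},\qquad v,v'\in\Gamma.
\end{equation}
Then there are a compact convex set $\mathcal C\subset\{|a|\le1/20\}$ and a map $\zeta(v)=(v,s_0(v),s_1(v))$ such that $\Pi_{\mathcal C}a_0(v)=\Pi_{\mathcal C}a_1(v)=\zeta(v)$ for all $v\in\Gamma$.
\end{lemma}

\begin{proof}
Let $r=1/200$. For $|v|\le r$, the map
\[
s\mapsto\tfrac12(|v|^2+|s|^2)(1,1)-(F_0(v),F_1(v))
\]
sends the disc $\{s\in\R^2:|s|\le r\}$ into itself. It is $\sqrt2r$-Lipschitz in $s$ and $11\sqrt2r$-Lipschitz in $v$. Its unique fixed point $(s_0(v),s_1(v))$ is therefore $1$-Lipschitz in $v$. With this choice, $s_i(v)=|\zeta(v)|^2/2-F_i(v)$ and $|\zeta(v)|\le\sqrt2r$.

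Let $\mathcal C$ be the closed convex hull of $\zeta(\Gamma)$. For $v,v'\in\Gamma$, write $\zeta=\zeta(v)$ and $\zeta'=\zeta(v')$. Since $F_i$ is a quadratic form,
\begin{align*}
\langle a_i(v)-\zeta,\zeta'-\zeta\rangle
&=\langle\nabla F_i(v),v'-v\rangle+s_i(v')-s_i(v)-\langle\zeta,\zeta'-\zeta\rangle\\
&=\tfrac12|\zeta'-\zeta|^2-F_i(v'-v)\le|v'-v|^2-F_i(v'-v)\le0.
\end{align*}
The left side is affine in $\zeta'$, so the inequality extends to all points of $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:build}]
Put $v_j(w)=10^{-3}(w,\Psi_j(w),b_j)$, and let $\Gamma$ consist of all $v_j(w)$ with $|w|\le1$. Each $\Psi_j$ maps the unit ball onto itself, so $|v|\le10^{-3}\sqrt{11}\le1/200$ on $\Gamma$.

Let $(x,y,b)=v_j(w)-v_{j'}(w')$. If $j=j'$, then $b=0$, $|y|\le2|x|$ and $|x|\le2|y|$. If $j\ne j'$, Assumption~\ref{ass:maps}(ii) gives $|x-y|\le|b|$, so that
\[
|x|^2+|y|^2+|b|^2\le3\{\min(|x|^2,|y|^2)+|b|^2\}.
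\]
In both cases \eqref{eq:graph} holds. Take $\mathcal C$ from Lemma~\ref{lem:proj} and form the space of Lemma~\ref{lem:glue}.

Fix $j$. Under each of $P_0$ and $P_1$, choose one of the three copies uniformly and independently of $W=W_1$. The position in that copy is, respectively,
\[
a_0(v_j(W))=\Big(\frac W{100},0,\frac{b_j}{100},1,0\Big),\qquad
a_1(v_j(\Psi_j^{-1}(W)))=\Big(0,\frac W{100},\frac{b_j}{100},0,1\Big).
\]
Each is affine in $W$ and lies within $1/20$ of a fixed unit vector. The two lemmas give
\[
\theta(P_0)=\zeta(v_j(0)),\qquad\theta(P_1)=\zeta(v_j(\Psi_j^{-1}(0))).
\]
The $y$-components of these points differ by $10^{-3}\Psi_j(0)$.

Let $\mathcal E$ be the event that no fold has more than $2/5$ of its observations in one copy. It is independent of the $W_i$ and has the same probability under both laws. By Hoeffding's inequality, $\Prob(\mathcal E^c)\le3\sum_ke^{-2n_k/225}$. On $\mathcal E$ the lemmas apply to the empirical law of every fold. They give $Z_k=\zeta(v_j(\bar W_k))$ under $P_0$ and $Z_k=\zeta(v_j(\Psi_j^{-1}(\bar W_k)))$ under $P_1$. This proves \eqref{eq:tv}. The space has diameter at most five, and dividing its metric by five completes the proof.
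\end{proof}

Let $f_m$ be the density of $m^{-1/2}$ times a sum of $m$ independent uniform variables on $[-1/2,1/2]$. For i.i.d.\ centered summands with a bounded density and finite variance, such densities converge uniformly to the normal density \citep[Chapter~VII]{petrov}. Each $f_m$ is also bounded, and is continuous and positive near zero. Hence there are absolute constants $A_0\ge1$ and $h\in(0,1/12]$ such that, for all $m\ge1$,
\begin{equation}\label{eq:llt}
\sup_tf_m(t)\le A_0,\qquad 0.9\le f_m(t)/f_m(0)\le1.1\quad\text{for }|t|\le h.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Fix an area-preserving diffeomorphism $\Phi$ of $\R^2$ that is the identity outside the disc of radius $h/2$, moves the origin, and is $1.5$-Lipschitz together with its inverse. A short-time Hamiltonian flow has these properties, if the Hamiltonian is smooth, is supported in that disc and has nonzero gradient at the origin.

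Let $G_m$ act on $[-h,h]^2$ by applying $t\mapsto\int_0^tf_m(s)\,ds/f_m(0)$ to each coordinate. It carries the density $f_m\otimes f_m$ to a constant density on a square containing $[-0.9h,0.9h]^2$. Define
\[
\Psi_m(w)=m^{-1/2}(G_m^{-1}\circ\Phi\circ G_m)(\sqrt m\,w)\quad\text{if }\sqrt m\,w\in[-h,h]^2,
\]
and $\Psi_m(w)=w$ otherwise. This map is the identity near the boundary of the square. By \eqref{eq:llt}, it and its inverse have Lipschitz constant at most $1.5\cdot1.1/0.9<2$. Moreover,
\[
\sup_w|\Psi_m(w)-w|\le\frac1{4\sqrt m},\qquad|\Psi_m(0)|\ge\frac{|\Phi(0)|}{1.1\sqrt m}.
\]
If the $W_i$ are uniform on $[-1/2,1/2]^2$, then $\Psi_m$ preserves exactly the law of an average of $m$ of them.

For each $l\ge0$, choose the points $b_m$ with $4^l\le m<4^{l+1}$ to be distinct elements of
\[
2^{-l}\big(\{1,\dots,2^{l+1}\}^2\times\{1\}\big)\subset\R^3 .
\]
Then $|b_m|\le3$, and $b_m$ is at distance at least $2^{-l-1}\ge1/(2\sqrt m)$ from every other $b_{m'}$. So Assumption~\ref{ass:maps} holds with $p=2$ and $q=3$.

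Apply Proposition~\ref{prp:build} with $j=m$. For disjoint folds of size $m$, the first term on the right of \eqref{eq:tv} is zero. Taking $K=1$ proves (i). In (ii) the second term is at most $1/2$, and the bounds follow from \eqref{eq:lecam} and Proposition~\ref{prp:base}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Fix a unit vector $u\in\R^p$. For $j\ge0$ put
\[
\Psi_j(w)=w+\tfrac14(2^{-j}-|w|)_+u,\qquad b_j=2^{-j}.
\]
Since $\Psi_j-\mathrm{id}$ is $1/4$-Lipschitz and bounded by $2^{-j-2}$, Assumption~\ref{ass:maps} holds with $q=1$.

Let the $W_i$ be uniform on $[-p^{-1/2},p^{-1/2}]^p$. By \eqref{eq:llt}, the density of $\bar W_k$ is at most $(A_0\sqrt{pm}/2)^p$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, so $\Prob(|\bar W_k|\le r)\le(3A_0r\sqrt m)^p$. Take $r=(3A_0\sqrt m)^{-1}(4K)^{-1/p}$ and choose $j$ with $r/2<2^{-j}\le r$. By a union bound, with probability at least $3/4$ the map $\Psi_j^{-1}$ fixes every $\bar W_k$. Thus \eqref{eq:tv} is at most $1/4+1/2$. As $|\Psi_j(0)|\ge r/8$, the result follows from \eqref{eq:lecam}.
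\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}(i)]
Constants in this proof depend only on $D$. At distance $r\le\pi/2$ from $y$, the Hessian of $d^2(\cdot,y)/2$ has eigenvalues $1$ and $r\cot r$. The latter is concave in $r^2$, and hence at least $1-4r^2/\pi^2$. Thus $Q_P$ is convex, with Hessian at least $2(1-4Q_P/\pi^2)$.

Evaluation at the center of the orthant gives $\min Q_P\le\arccos^2\{(D+1)^{-1/2}\}<\pi^2/4$. Since $Q_P$ is $\pi$-Lipschitz, its Hessian is at least $c$ within a fixed distance of a minimizer $\theta$. Convexity then yields \eqref{eq:vi} with a factor $c$ on the right, for every $P$. So means are unique, and the proof of Proposition~\ref{prp:base}(ii) gives $\E d^2(Z_k,\theta)\le C/m$.

The gradient $\nabla Q_P(\theta)=-2\int\mathrm{Log}_\theta y\,dP(y)$ vanishes, even if $\theta$ is on the boundary. To see this, integrate the optimality condition $\langle\nabla Q_P(\theta),\mathrm{Log}_\theta y\rangle\ge0$ against $P$.

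Put $v_k=\mathrm{Log}_\theta Z_k$. Let $\bar G$ and $\bar H$ be the averages over fold $k$ of the gradients and Hessians of $d^2(\cdot,U_i)/2$ at $\theta$. Third derivatives are uniformly bounded, so in normal coordinates $0=\bar G+\bar Hv_k+O(|v_k|^2)$. Therefore
\[
|(\E\bar H)(\E v_k)|\le\E\{\|\bar H-\E\bar H\|\,|v_k|\}+C\E|v_k|^2\le C/m,
\]
and $|\E v_k|\le C/m$. Let $\bar v=K^{-1}\sum_kv_k$. The variance inequality and convexity, applied to the empirical law of the $Z_k$, give $c\,d^2(\CF,\theta)\le2|\bar v|\,d(\CF,\theta)$. By independence, $\E|\bar v|\le C/m+C(mK)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}(ii)]
Fix an integer $J>1/\epsilon$, so that $K\le m^{1/\epsilon}=o(m^J)$. For large $m$, we construct two laws whose means are at least $c/m$ apart and whose laws of $Z=Z_1$ are within total variation distance $O(m^{-J})$. Then \eqref{eq:lecam} gives $\Risk\ge c/m$. Proposition~\ref{prp:base}(i) supplies the term $n^{-1/2}$ and covers the finitely many remaining pairs $(m,K)$.

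Work in a small cap $B$ inside a two-dimensional face of $\M$, with normal coordinates $\nu\in\R^2$ at its center. A law on $B$ has its mean in $B$, since the minimizer over $B$ has zero gradient by the preceding argument. Let $G_\nu(y)$ and $H_\nu(y)$ be the coordinate gradient and Hessian of $d^2(\nu,y)/2$ in $\nu$. Take $B$ so small that $H_\nu(y)$ is uniformly positive definite for $\nu,y\in B$.

Let $P_\tau$ have density $g_0+\sum_i\tau_ig_i$, for $\tau$ near zero. Here $g_0$ is a smooth radial density, supported in the interior of $B$ and positive on a smaller closed concentric cap $B'$. The finitely many $g_i$ are smooth, supported in $B'$ and of integral zero. They are chosen in Step 2. By symmetry, under $P_0$ we have $\E G_0=0$, $\E G_0G_0'=\sigma^2\mathrm{Id}$ and $\E H_0=\eta\,\mathrm{Id}$, with $\sigma,\eta>0$.

\medskip\noindent\textbf{Step 1: the density of $Z$.}
This step derives a saddlepoint expansion of the kind given by \citet{field} and \citet{skov}. By the implicit function theorem, for $(\tau,\nu)$ near zero the strictly convex function $\lambda\mapsto\E_\tau e^{\lambda\cdot G_\nu(U)}$ has a minimizer $\lambda_\tau(\nu)$ that is smooth in $(\tau,\nu)$. Write its minimum as $e^{-I_\tau(\nu)}$. Let $\tE$ be expectation under $P_\tau$ tilted by $e^{\lambda_\tau(\nu)\cdot G_\nu}$. Then $\tE G_\nu=0$. Put $\widetilde\Sigma=\tE G_\nu G_\nu'$, $\widetilde H=\tE H_\nu$ and $\chi(t)=\tE e^{\mathrm it\cdot G_\nu}$.

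The map $\nu\mapsto G^+_\nu=\sum_{i\le m}G_\nu(U_i)$ is injective on $B$, has positive Jacobian and vanishes at $Z$. Let $\varphi$ be continuous with compact support near zero, and let $k_s$ be the $N(0,s^2\mathrm{Id})$ density. By a change of variables,
\[
\int\varphi(\nu)\det\Big(\sum_{i\le m}H_\nu(U_i)\Big)e^{\lambda_\tau(\nu)\cdot G_\nu^+}k_s(G_\nu^+)\,d\nu
\]
tends to $\varphi(Z)$ as $s\to0$, and is bounded uniformly in $s$ and the sample. Take expectations and write $k_s$ as a Fourier integral. The transforms that arise decay rapidly, uniformly in $(\tau,\nu)$, because $y\mapsto G_\nu(y)$ is a diffeomorphism and the densities are smooth with compact support. As the determinant is a quadratic form on $2\times2$ matrices, $Z$ has near zero the density
\[
p_\tau(\nu)=\frac{e^{-mI_\tau(\nu)}}{(2\pi)^2}\int\Big\{m(m-1)\chi^{m-2}\det\tE\big(H_\nu e^{\mathrm it\cdot G_\nu}\big)+m\chi^{m-1}\tE\big(e^{\mathrm it\cdot G_\nu}\det H_\nu\big)\Big\}dt .
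\]
Outside a neighborhood of $t=0$, $|\chi|$ is uniformly below one, and the contribution to the integral is exponentially small. Inside it, $\log\chi(t)=-t'\widetilde\Sigma t/2+O(|t|^3)$. Laplace's method for a smooth complex phase with a nondegenerate critical point \citep[Theorem~7.7.5]{hor} expands the integral in powers of $1/m$, uniformly in $(\tau,\nu)$:
\begin{equation}\label{eq:saddle}
p_\tau(\nu)=\frac m{2\pi}e^{-mI_\tau(\nu)}\{a(\tau,\nu,1/m)+O(m^{-J})\},\qquad
a(\tau,\nu,0)=\frac{\det\widetilde H}{(\det\widetilde\Sigma)^{1/2}}>0.
\end{equation}
Here $a$ is a polynomial in its last argument, with coefficients smooth in $(\tau,\nu)$.

\medskip\noindent\textbf{Step 2: a rank condition.}
Put $N=4J+3$. Let $\Lambda(\tau,s)$ list the distinct partial derivatives of orders $1,\dots,N$, at $\nu=0$, of $I_\tau(\nu)-s\log a(\tau,\nu,s)$. Put $\beta(\tau)=\partial_{\nu_1}\log a(\tau,0,0)$. We claim that the $g_i$ can be chosen so that $\tau\mapsto(\Lambda(\tau,0),\beta(\tau))$ has an invertible derivative at zero. The first variation of each component in a direction $g$ is the integral of $g$ against a function of $y$. It suffices to show that these functions are linearly independent on $B'$ modulo constants.

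Put $\Xi(\nu,y)=\exp\{\lambda_0(\nu)\cdot G_\nu(y)\}$. Since $\lambda_0(\nu)$ is a minimizer, the variation of $I_\tau(\nu)$ is $-e^{I_0(\nu)}\int\Xi(\nu,y)g(y)\,dy$. Up to an invertible triangular transformation, the functions belonging to $\Lambda$ are thus the Taylor coefficients of $\Xi(\cdot,y)$ of orders $1,\dots,N$. Let $\Xi_j(u)$ be the homogeneous Taylor term of degree $j$, evaluated at $u\in\R^2$.

Write $y=r\omega$ with $|\omega|=1$, and put $w=\cot r$. Let $\ell_j(u)$ be the $j$th derivative of $d^2(tu,y)/2$ at $t=0$. For $|u|=1$, the function $\rho(t)=d(tu,y)$ satisfies $\rho'(0)=-u\cdot\omega$ and $\rho''=(1-\rho'^2)\cot\rho$. Hence each $\ell_j$, $j\ge1$, is a polynomial in $(r,w)$ of degree at most one in $r$. In particular,
\begin{gather*}
\ell_1=-r\,u\cdot\omega,\qquad\ell_2=(u\cdot\omega)^2+rw(u\cdot\omega^\perp)^2,\\
\ell_3=(u\cdot\omega)(u\cdot\omega^\perp)^2\{r(1+3w^2)-3w\}.
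\end{gather*}
A polynomial in $(r,\cot r)$ that vanishes on an interval is the zero polynomial, by analytic continuation and the periodicity of $\cot$. For each $\omega$, we may therefore compare coefficients in $r$ and $w$.

By symmetry, $\lambda_0(\nu)$ is parallel to $\nu$ and equals $-\alpha\nu+\alpha_3|\nu|^2\nu+O(|\nu|^5)$, where $\alpha=\eta/\sigma^2$. Thus $\Xi_j$ is $(-\alpha\ell_1)^j/j!$ plus terms of degree less than $j$ in $r$. Also,
\begin{gather*}
\Xi_1=-\alpha\ell_1,\qquad\Xi_2=-\alpha\ell_2+\tfrac12\alpha^2\ell_1^2,\\
\Xi_3=\alpha_3|u|^2\ell_1-\tfrac12\alpha\ell_3+\alpha^2\ell_1\ell_2-\tfrac16\alpha^3\ell_1^3 .
\end{gather*}
A combination of the Taylor coefficients has the form $\sum_{j\le N}L_j[\Xi_j]$, where $L_j$ is a linear functional on homogeneous polynomials of degree $j$ in $u$. The powers $(u\cdot\omega)^j$ span these polynomials. So the degree of the combination in $r$ is the largest $j$ with $L_j\ne0$. This proves independence of the functions belonging to $\Lambda$.

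For $\beta$, let $A_\nu(y)=\tr(\widetilde H^{-1}H_\nu(y))-\frac12G_\nu(y)'\widetilde\Sigma^{-1}G_\nu(y)$, with tilted moments taken at $\tau=0$. Then $\tE A_\nu=1$. Differentiating the constraint $\tE G_\nu=0$ shows that the variation of $\lambda_\tau(\nu)$ is $-e^{I_0(\nu)}\widetilde\Sigma^{-1}\int G_\nu\,\Xi\,g$. The variation of $\log a(\tau,\nu,0)$ is consequently
\[
e^{I_0(\nu)}\int\{A_\nu(y)-1-\xi(\nu)\cdot G_\nu(y)\}\,\Xi(\nu,y)g(y)\,dy,\qquad\xi(\nu)=\widetilde\Sigma^{-1}\tE(A_\nu G_\nu).
\]
By symmetry, $I_0,\widetilde H,\widetilde\Sigma$ are even in $\nu$ and $\xi$ is odd. Write $G=(G^1,G^2)'=G_0(y)=-r\omega$ and $H=H_0(y)$, so that $HG=G$ and $\tr H=1+rw$. Put
\[
V=\partial_{\nu_1}\tr H_\nu(y)\big|_{\nu=0}=\tfrac16\partial_{u_1}\Delta_u\ell_3=\tfrac13\omega_1\{r(1+3w^2)-3w\}.
\]
Differentiate the variation in $\nu_1$ at zero. Up to a linear function of $G$, which is of the form $L_1[\Xi_1]$, the function belonging to $\beta$ is
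\begin{equation}\label{eq:beta}
\eta^{-1}\big\{V-\alpha G^1\tr H+\tfrac12\alpha^2G^1|G|^2\big\}.
\end{equation}
Suppose that \eqref{eq:beta} equals a constant plus $\sum_jL_j[\Xi_j]$. It has degree three in $r$, so $L_j=0$ for $j\ge4$. Since $\partial_{u_1}\Delta_u\ell_1^3=6G^1|G|^2$, comparison of the terms in $r^3$ forces $L_3=-(2\alpha\eta)^{-1}\partial_{u_1}\Delta_u$. The terms in $w^2$ of $\sum_jL_j[\Xi_j]$ are then those of $3V/(2\eta)$. In \eqref{eq:beta} they are those of $V/\eta$. As $V$ has a nonzero term in $w^2$, this is a contradiction, and the claim follows.

\medskip\noindent\textbf{Step 3: matching the densities.}
By symmetry, $\nabla_\nu\log a(0,0,0)=0$. By Step 2 and the implicit function theorem, for a small fixed $\delta>0$ and all large $m$ there is a small $\tau=\tau_m$ with
\begin{equation}\label{eq:match}
\Lambda(\tau,1/m)=\Lambda(0,1/m),\qquad\beta(\tau)=\delta.
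\end{equation}
The first-order equations in \eqref{eq:match} give $\partial_{\nu_1}I_\tau(0)=\delta/m+O(m^{-2})$ and $|\nabla I_\tau(0)|=O(1/m)$. The function $I_\tau$ is nonnegative and vanishes at $\theta(P_\tau)$. Its Hessian is close to $(\eta^2/\sigma^2)\mathrm{Id}$ for $(\tau,\nu)$ near zero. Hence $c/m\le|\theta(P_\tau)|\le C/m$, whereas $\theta(P_0)=0$.

On the disc $|\nu|\le m^{-1/4}$, \eqref{eq:saddle} and \eqref{eq:match} give, for a number $\kappa_m$ not depending on $\nu$,
\[
\log\{p_\tau(\nu)/p_0(\nu)\}=\kappa_m+O(m|\nu|^{N+1})+O(m^{-J})=\kappa_m+O(m^{-J}).
\]
Under either law, with $\theta$ its mean, strong convexity gives $|Z-\theta|\le C|G^+_\theta|/m$. By Hoeffding's inequality, $Z$ lies in the disc with probability $1-O(m^{-J})$. It follows that $\kappa_m=O(m^{-J})$, and that the two laws of $Z$ are within total variation distance $O(m^{-J})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(i)]
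Write $\theta=\theta(P)$ and fix $t>0$. For each of the finitely many $\nu$ with $d(\nu,\theta)=t$, let $\mathcal T_\nu$ be the set of points whose path to $\theta$ contains $\nu$. These sets are disjoint. Put $\psi(y)=d(\nu,y)$ on $\mathcal T_\nu$ and $\psi(y)=-d(\nu,y)$ elsewhere. The derivative of $d^2(\cdot,y)$ at $\nu$ in the direction of $\theta$ is $2\psi(y)$. Convexity and \eqref{eq:vi} give $\E\psi(U)\le-t/2$. By convexity of the empirical objective, $Z_1\in\mathcal T_\nu$ implies $\sum_{i\in S_1}\psi(U_i)\ge0$.

Let $\sigma^2\le1$ be the variance of $\psi(U)$, and put $u=\sqrt m\,t/(2\sigma)$ and $\pi_\nu=\Prob(Z_1\in\mathcal T_\nu)$. If $u\ge2$, Chebyshev's inequality gives $\pi_\nu\le1/4$. If $u<2$, we use the Berry--Esseen theorem. The third absolute central moment is at most $2\sigma^2$, and the normal tail at $u$ is at most $1/2-u/5$. Hence, for an absolute constant $C_1$,
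\[
\pi_\nu\le\frac12-\frac u5+\frac{C_1}{\sigma\sqrt m}=\frac12-\frac u5+\frac{2C_1u}{mt}.
\]
For $t\ge20C_1/m$, we conclude that $\pi_\nu\le1/2-g$, where $g=\min(1/4,\sqrt m\,t/20)$.

If the median lies in $\mathcal T_\nu$, at least half of the $Z_k$ lie there too. Otherwise a small move toward $\theta$ would reduce the sum of distances. By Chebyshev's inequality and Proposition~\ref{prp:base}(ii), for $t\ge20C_1/m$,
\[
\Prob\{d(\widehat\Theta^{(\mathrm{med})},\theta)\ge t\}\le\sum_\nu\frac{\pi_\nu}{Kg^2}\le\frac{\min\{1,2/(mt^2)\}}{Kg^2}\le\frac{400}{nt^2}.
\]
Integration over $t$ bounds the risk by $20C_1/m+40n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(ii) and (iii)]
The tree contains three legs of equal length meeting at a point $o$. Rescale so that this length is one, which affects only $c_\M$. Put $\psi_j(y)=d(o,y)$ on leg $j$ and $\psi_j(y)=-d(o,y)$ on the other two legs. A law $P$ on these legs has its mean on them. At distance $s$ along leg $j$, we have $Q_P=\int(s-\psi_j)^2dP$. At most one of the numbers $\int\psi_j\,dP$ is positive. If one is, then $\theta(P)$ lies on that leg at that distance from $o$. Otherwise $\theta(P)=o$.

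For (ii), let $m\ge64$ and $s=m^{-2/3}\le1/16$. Let $V$ lie on leg 1 at distance $s+1/(2m)$ with probability $1/2$, and on each of legs 2 and 3 at distance $s$ with probability $1/4$. For $L\in\{1/2,1\}$, let $P_L$ be the law obtained by replacing $V$, independently with probability $1/(4m)$, by the point at distance $L$ on leg 2. Then
\[
\int\psi_1\,dP_L=\frac{1-1/(4m)-L}{4m}.
\]
This is negative for $L=1$ and at least $1/(16m)$ for $L=1/2$. So the two means are at least $1/(16m)$ apart.

Couple the two versions of a fold by using the same $V_1,\dots,V_m$ and the same replacement indicators. Let $N$ be the number of replacements, and consider the event
\[
\sum_i\psi_1(V_i)\le\frac38,\qquad\max_{j=2,3}\sum_i\psi_j(V_i)\le-\frac{ms}4,\qquad N\le\frac{ms}8 .
\]
The first sum has mean $1/4$, the other two have means at most $-ms/2$, and $|\psi_j(V_i)|\le2s$. By Hoeffding's inequality and $\E e^N\le2$, the event fails with probability at most $5\exp(-m^{1/3}/512)$.

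If $N=0$, the two samples coincide. If $N\ge1$ and the event holds, then in both samples the sum of $\psi_1$ is at most $3/8+N(2s-1/2)\le0$, and the sums of $\psi_2$ and $\psi_3$ are at most $-ms/4+2N\le0$. Both fold means then equal $o$. Thus the laws of $(Z_1,\dots,Z_K)$ are within total variation distance $5K\exp(-m^{1/3}/512)$, which is at most $1/2$ if $m\ge C\log^3(2K)$. Now apply \eqref{eq:lecam} and Proposition~\ref{prp:base}(i).

For (iii), put masses $1/2,1/4,1/4$ at the tips of legs $1,2,3$, so that $\theta(P)=o$. Let $\bar\psi_j$ be the average of $\psi_j$ over the first fold. Then $\psi_1(Z_1)=(\bar\psi_1)_+-(\bar\psi_2)_+-(\bar\psi_3)_+$. As $\bar\psi_1$ is an average of $m$ fair signs, $\E(\bar\psi_1)_+\ge cm^{-1/2}$. For $j=2,3$, Hoeffding's inequality gives $\E(\bar\psi_j)_+\le e^{-m/8}$. The description of means above gives $d(\CF,o)\ge K^{-1}\sum_k\psi_1(Z_k)$. Hence $\E d(\CF,o)\ge cm^{-1/2}-2e^{-m/8}$, which proves the claim for large $m$.
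\end{proof}

\end{document}
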